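# An optimal bracketing theorem for the fat shattering dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a class of functions bounded by 1 with $\mathrm{fat}_\gamma(F)\le d$, where $0<\gamma\le1$ and $d\ge1$. Fix $1\le p<\infty$ and $0<\kappa\le1$. We show that, for every probability measure and every $0<\delta<1$, there are at most $(2/\gamma\delta)^{Cd}$ brackets of $L_p$ width at most $(1+\kappa)\gamma$ such that each member of $F$ lies in one of them outside a set of measure $\delta$. The constant $C$ depends only on $p$ and $\kappa$. This strengthens the dimension free covering theorems of Mendelson and of Mendelson and Vershynin. On a set of $n\ge d$ points it bounds the ordinary $L_p$ bracketing entropy by $Cd\log(2n/d\gamma)$, the order conjectured by Rudelson and Vershynin for the $L_\infty$ entropy. Both statements follow from one theorem on the distribution of the widths, whose entropy bound is optimal up to an absolute constant for small $\delta$.

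## 1 Introduction

A uniform law of large numbers is usually proved by cutting a class of functions into a few small pieces. The fat shattering dimension controls the number of pieces required. This article concerns how small the pieces can be made without increasing that number.

Let $F$ be a class of functions bounded by 1. The Covering Theorem of Mendelson [9, theorem 3.2] states that, for every empirical measure $\mu_n$ and $1\le p<\infty$, the packing numbers satisfy
$$\log D(\varepsilon,F,L_p(\mu_n))\le c_p\,\mathrm{fat}_{\varepsilon/4}(F)\log^2\Big(\frac{2\,\mathrm{fat}_{\varepsilon/4}(F)}{\varepsilon}\Big).\tag{1.1}$$
Mendelson and Vershynin [10] replaced the right-hand side by $C_p\,\mathrm{fat}_{c_p\varepsilon}(F)\log(2/\varepsilon)$, which is the correct order. The pieces here are $L_p$ balls. Each function in such a ball may be far from the center on a set of its own, so the piece as a whole may oscillate widely at every point.

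Pointwise control is provided by $L_\infty$ covers, but the known bounds for them are larger. On $n$ points, the estimate of Alon, Ben-David, Cesa-Bianchi and Haussler [3] contains a factor $\log^2n$. Rudelson and Vershynin [12] proved that, for $0<\eta<1$,
$$\log D(\varepsilon,F,L_\infty(\mu_n))\le Cd\log\Big(\frac{2n}{d\varepsilon}\Big)\log^\eta\Big(\frac{2n}d\Big),\qquad d=\mathrm{fat}_{c\eta\varepsilon}(F),\tag{1.2}$$
and conjectured that the last factor can be removed. Aiyer, Mansour, Moran, Shao and Waknine [2] obtained a bound $O(\log n)$ at a fixed ratio of scales, with an implicit constant depending on $d$. Alon, Hanneke, Moran and Waknine [4] constructed dimension free $L_2$ covers at the optimal scale.

Our aim is to obtain pointwise control at the cost of a single logarithm. The pieces will be *brackets* $[l,u]$, whose width $u-l$ may vary from point to point. Assume that $\mathrm{fat}_\gamma(F)\le d$, with $0<\gamma\le1$ and $d\ge1$, and fix $p<\infty$ and $0<\kappa\le1$. If each function may leave its bracket on a set of measure $\delta$, we show that the number $N$ of brackets of $L_p$ width $(1+\kappa)\gamma$ needed to cover $F$ satisfies
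$$\log N\le C(p,\kappa)\,d\log\frac2{\gamma\delta}.\tag{1.3}$$
Neither the scale nor the constant depends on $\delta$. Taking $\delta$ of order $\gamma^p$ gives (1.1) and the estimate of [10]. Smaller values of $\delta$ give more. In particular, on $n\ge d$ points no exceptional set is needed, and
$$\log N\le C(p,\kappa)\,d\log\frac{2n}{d\gamma}.\tag{1.4}$$
Thus the bound conjectured in [12] holds when the width is measured in $L_p$, for any finite $p$. We do not decide the case $p=\infty$. To our knowledge, the previous general bounds on bracketing numbers in terms of the fat shattering dimension were those inherited from $L_\infty$ covers. Qualitative finiteness results appear in [1, 7].

The argument proceeds as follows. We count shattered sets with weights, and select a subclass which is extremal for several weights at once. In this subclass the values at a typical point are concentrated in a short interval. This yields one bracket containing a substantial part of $F$, and an estimate on Rademacher averages then yields a cover whose size does not depend on the domain. The outcome is theorem 3.4, which also shows that the widths have doubly exponential tails. From it we derive (1.3), (1.4) and a form of (1.2) with explicit scales. We then prove lower bounds, and close with a deviation estimate for dependent samples on a finite set.

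## 2 Preliminaries

All functions are measurable, and $B(L_\infty(\Omega))$ is the set of functions on $\Omega$ bounded by 1. The letters $C,c$ denote positive absolute constants, not necessarily the same at each occurrence. Any other dependence is indicated. If $\Omega$ has $n$ points, $\mu_n$ is the uniform measure on it. We write $D(\varepsilon,F,L_p(\mu))$ for the largest size of a subset of $F$ with all pairwise distances greater than $\varepsilon$.

**Definition 2.1** A finite set $S\subset\Omega$ is *$\gamma$-shattered* by $F$ if there is $h:S\to\mathbb R$ such that, for every $S'\subset S$, some $f\in F$ satisfies $f\ge h+\gamma/2$ on $S'$ and $f\le h-\gamma/2$ on $S\setminus S'$. The supremum of the sizes of such sets is $\mathrm{fat}_\gamma(F)$.

This is the normalization of [9].

**Definition 2.2** A *bracket* $[l,u]$ is a pair of functions $l\le u$, and its *width* is the function $u-l$. A family of brackets *$\delta$-covers* $F$ with respect to $\mu$ if every $f\in F$ satisfies
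$$\mu\{\omega:f(\omega)\notin[l(\omega),u(\omega)]\}\le\delta$$
for some bracket of the family. The least size of such a family with all widths of $L_p(\mu)$ norm at most $\varepsilon$ is denoted by $N_{[\,]}(\varepsilon,\delta,F,L_p(\mu))$.

The case $\delta=0$ is the ordinary bracketing number. It admits no dimension free bound, even for classes of sets (see theorem 4.2).

We use three known results. The first serves only to reduce matters to a ball of radius comparable to $\gamma$.

**Theorem 2.3** [10] *There are absolute constants $C$ and $0<c_1\le1$ such that, for every $F\subset B(L_\infty(\Omega))$, every probability measure $\mu$ and $0<t<1$,*
$$\log D(t,F,L_2(\mu))\le C\,\mathrm{fat}_{c_1t}(F)\log(2/t).$$

The second combines the symmetrization and contraction inequalities.

**Theorem 2.4** [8] *Let $Y,Y_1,\dots,Y_N$ be independent and identically distributed, and let $\xi_j$ be independent Rademacher variables, independent of them. If $H$ is a finite class of bounded functions and $\varphi$ is $K$-Lipschitz, then*
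$$\mathbb E\max_{h\in H}\Big(\mathbb E\varphi(h(Y))-\frac1N\sum_{j=1}^N\varphi(h(Y_j))\Big)\le\frac{2K}N\,\mathbb E\max_{h\in H}\sum_{j=1}^N\xi_jh(Y_j).$$

The third is needed only for a lower bound. A *partial class* is a set $H\subset\{-1,0,1\}^n$, where 0 stands for an undefined value. Its VC dimension is the largest number of coordinates on which all $\pm1$ patterns occur. An *$\varepsilon$-disambiguation* of $H$ is a set of sign vectors such that each $h\in H$ disagrees with one of them in at most $\varepsilon n$ of the coordinates where $h\ne0$.

**Theorem 2.5** [4] *There are $c,\varepsilon_0>0$ such that, for every integer $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, some partial class of VC dimension $d$ has no $\varepsilon$-disambiguation of size less than $\exp(cd\log^2(1/\varepsilon))$.*

## 3 The Bracketing Theorem and its applications

We first treat integer valued classes. Throughout, $d$ and $r$ are positive integers.

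Counting shattered sets, and joining two copies of a set into a larger one, goes back to Pajor [11] and to [3, 10]. Related weighted quantities for binary classes appear in [6, 13]. The expression in (3.1) below, and the iteration which turns it into a doubly exponential tail, come from the separation lemma of Rudelson and Vershynin [12]. What we add is the simultaneous use of many weights. A weight of small total mass controls only most of the points, but it can be given a very large exponent at little cost.

**Lemma 3.1** *Let $G$ be a finite class of integer valued functions on a finite set $\Omega$, with $\mathrm{fat}_r(G)\le d$. For $j$ in a finite index set, let $A_j>0$, $W_j\ge1$, and let $w_j:\Omega\times\mathbb Z\to[0,\infty)$ have total sum at most $dW_j$. Then, for every probability measure $\pi$ on $G$, there is $B\subset G$ with*
$$\log\frac1{\pi(B)}\le d\sum_jA_j\log(eW_j),$$
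*such that the conditional measure $P=\pi(\,\cdot\mid B)$ satisfies, for every $j$,*
$$\sum_{\omega,t}w_j(\omega,t)\Big(P\{g(\omega)\le t\}^{1/A_j}+P\{g(\omega)\ge t+r\}^{1/A_j}-1\Big)_+\le d.\tag{3.1}$$

**Proof:** For $B\subset G$ and $z=(\omega,t)$, put
$$B_z^-=\{g\in B:g(\omega)\le t\},\qquad B_z^+=\{g\in B:g(\omega)\ge t+r\}.$$
Say that $B$ shatters a finite set $\sigma\subset\Omega\times\mathbb Z$ if $B\cap\bigcap_{z\in\sigma}B_z^{y(z)}$ is nonempty for every choice of signs $y$. In particular, $B$ shatters the empty set exactly when $B\neq\emptyset$. The elements of a shattered set have distinct first coordinates, and these form an $r$-shattered subset of $\Omega$. Hence $|\sigma|\le d$.

Define
$$Z_j(B)=\sum_{\sigma\text{ shattered by }B}\ \prod_{z\in\sigma}w_j(z).$$
This is nondecreasing in $B$, and for nonempty $B$,
$$1\le Z_j(B)\le\sum_{i=0}^d\frac{(dW_j)^i}{i!}\le(eW_j)^d.\tag{3.2}$$

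The quantity $Z_j(B_z^-)+Z_j(B_z^+)-Z_j(B)$ is at most the total weight of the sets $\sigma$ shattered by both $B_z^-$ and $B_z^+$. Such a set does not contain $z$, and $B$ shatters $\sigma\cup\{z\}$. Each set shattered by $B$ arises from at most $d$ pairs $(\sigma,z)$. Therefore
$$\sum_zw_j(z)\big(Z_j(B_z^-)+Z_j(B_z^+)-Z_j(B)\big)_+\le d\,Z_j(B).\tag{3.3}$$

Now choose a nonempty $B$ which maximizes $\pi(B)\prod_jZ_j(B)^{-A_j}$. Comparing $B$ with $G$ and using (3.2) gives the bound on $\pi(B)$. Comparing $B$ with a nonempty $B'\subset B$ gives, for each $j$,
$$P(B')\le\prod_i\Big(\frac{Z_i(B')}{Z_i(B)}\Big)^{A_i}\le\Big(\frac{Z_j(B')}{Z_j(B)}\Big)^{A_j}.$$
The same holds for $B'=\emptyset$. Substituting $B'=B_z^\pm$ in (3.3) proves (3.1). ∎

For the next two lemmas, fix $2\le\alpha\le L$ and $R\ge r$, and set
$$\theta=e^{-L},\qquad M=\lceil R/\theta\rceil,\qquad V=\{-M,\dots,M\},\qquad b_k=3\exp(\alpha^{k+1}).$$
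An *interval function* $I$ assigns to each $\omega$ a nonempty interval of integers $I(\omega)\subset V$, with $|I(\omega)|$ elements. Write
$$e(g,I)=\mu\{\omega:g(\omega)\notin I(\omega)\}.$$
Call $I$ *narrow* if $\mu\{|I|>(2k+1)r\}\le1/b_k$ for every integer $k\ge0$.

**Lemma 3.2** *Let $(\Omega,\mu)$ be a finite probability space. Let $G\subset V^\Omega$ satisfy $\mathrm{fat}_r(G)\le d$ and $\|g\|_{L_1(\mu)}\le R$ for all $g\in G$. For every probability measure $\pi$ on $G$ there is a narrow $I$ such that*
$$\pi\{g:e(g,I)\le6\theta\}\ge q:=\exp\big(-CdL(\alpha+\log R)\big).$$

**Proof:** Put $\lambda_k=L(2\alpha)^{-k}$ for $k\ge0$. We apply lemma 3.1 to the weight and exponent
$$w_*(\omega,t)=d\theta^{-2}\mu(\omega)\mathbf 1_{\{|t|\le M\}},\qquad A_*=4\alpha,$$
together with
$$w_k(\omega,t)=5db_k\,\mu(\omega)\mathbf 1_{\{|t|\le5Rb_k\}},\qquad A_k=3\lambda_k,$$
for each of the finitely many $k$ with $\lambda_k>\log2$. One may take $W_*=5R\theta^{-3}$ and $W_k=55Rb_k^2$. Since $\alpha\le L$, the resulting set $B$ satisfies
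$$\log\frac1{\pi(B)}\le Cd\Big(\alpha(L+\log R)+\sum_{k\ge0}\frac{L(\alpha^{k+1}+\log R)}{(2\alpha)^k}\Big)\le CdL(\alpha+\log R).\tag{3.4}$$

Fix $\omega$, and let $X=g(\omega)$, where $g$ has law $P=\pi(\,\cdot\mid B)$. Let $m=m(\omega)$ be an integer median of $X$. For $k\ge0$ put $x_k=\min\{1/2,e^{-\lambda_k}\}$, so that $x_0=\theta$, and define
$$u_k=\min\{t\in\mathbb Z:P\{X>t\}\le x_k\},\qquad l_k=\max\{t\in\mathbb Z:P\{X<t\}\le x_k\}.$$

*Step 1: the set $E_k=\{\omega:u_k-l_k\ge r\}$ has measure at most $1/b_k$.*

If $\lambda_k\le\log2$, then $x_k=1/2$ and $u_k\le m\le l_k$, so $E_k$ is empty. Otherwise $l_k\le m\le u_k$, and both $P\{X\le l_k\}$ and $P\{X\ge u_k\}$ exceed $e^{-\lambda_k}$. For $\omega\in E_k$ choose an integer $t$ with $m\in[t,t+r]\subset[l_k,u_k]$. Then
$$P\{X\le t\}^{1/A_k}+P\{X\ge t+r\}^{1/A_k}-1\ge2e^{-1/3}-1\ge\tfrac25 .$$
If $|m|\le4Rb_k$, then $|t|\le5Rb_k$. Hence (3.1) gives
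$$\mu\big(E_k\cap\{|m|\le4Rb_k\}\big)\le\frac1{2b_k}.$$
Also $|m|\le2\,\mathbb E_P|X|$, so $\int|m|\,d\mu\le2R$ and $\mu\{|m|>4Rb_k\}\le1/(2b_k)$. Adding the two estimates completes this step.

*Step 2: outside a set $E_*$ of measure at most $\theta$, for every $k$,*
$$u_0\le u_k+k(r-1),\qquad l_0\ge l_k-k(r-1).\tag{3.5}$$

By (3.1) for $w_*$, outside a set $E_*$ with $\mu(E_*)\le\theta$ we have
$$P\{X\le t\}^{1/(4\alpha)}+P\{X\ge t+r\}^{1/(4\alpha)}\le1+\theta$$
for all $|t|\le M$. This also holds for $|t|>M$, since one of the two events is then empty. As $y^{1/(4\alpha)}\ge y$ on $[0,1]$, it follows that
$$P\{X>t+r-1\}\le\big(P\{X>t\}+\theta\big)^{4\alpha}.$$
For $\theta\le x\le1/2$ we have $x+\theta\le\sqrt x$. Indeed, $2x\le\sqrt x$ when $x\le1/4$, and $\sqrt x-x>1/5>\theta$ when $1/4\le x\le1/2$. For such $x$, therefore,
$$P\{X>t\}\le x\quad\Longrightarrow\quad P\{X>t+r-1\}\le\max\{\theta,x^{2\alpha}\}.$$
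Apply this $k$ times, starting from $t=u_k$ and $x=x_k$. Since $x_k^{(2\alpha)^k}\le\theta$, we obtain $P\{X>u_k+k(r-1)\}\le\theta$. This is the first half of (3.5), and the second half is symmetric.

*Step 3: the interval function.*

Let $I(\omega)=\{l_0,\dots,u_0\}$ outside $E_*$, and $I(\omega)=\{0\}$ on $E_*$. If $\omega\notin E_k$, then (3.5) gives
$$|I(\omega)|\le r+2k(r-1)\le(2k+1)r.$$
Thus $I$ is narrow by step 1. Outside $E_*$ we have $P\{X\notin I(\omega)\}\le2\theta$, so $\mathbb E_P\,e(g,I)\le3\theta$. By Markov's inequality, $P\{e(g,I)\le6\theta\}\ge1/2$. The lemma now follows from (3.4). ∎

Extracting such intervals greedily would introduce a factor depending on $|G|$. We avoid it by letting the exceptional sets grow by a constant factor. The use of such a margin to round a fractional cover also appears in [4].

**Lemma 3.3** *Let $(\Omega,\mu)$ be any probability space. Let $G$ be a class of $V$-valued functions with $\mathrm{fat}_r(G)\le d$ and $\|g\|_{L_1(\mu)}\le R$ for all $g\in G$. There are measurable interval functions $I_1,\dots,I_N$, with $\log N\le CdL(\alpha+\log R)$, such that $\min_je(g,I_j)\le36\theta$ for every $g\in G$, and*
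$$\mu\{|I_j|>(2k+1)r\}\le\exp(-\alpha^{k+1})\qquad\text{for all }j\text{ and all }k\ge0.$$

**Proof:** Suppose first that $\Omega$ is finite. By lemma 3.2 and the minimax theorem, there is a random narrow $I$ such that $\Pr\{e(g,I)\le6\theta\}\ge q$ for every $g\in G$. Let $I_1,\dots,I_N$ be independent copies of $I$, and put
$$\varphi(x)=\min\{1,(2-x/(6\theta))_+\}.$$
Then $\mathbb E\varphi(e(g,I))\ge q$ for every $g$. Moreover,
$$\mathbb E\max_g\sum_j\xi_je(g,I_j)\le\sum_{t\in V}\int\mathbb E\Big|\sum_j\xi_j\mathbf 1_{\{t\notin I_j(\omega)\}}\Big|\,d\mu(\omega)\le(2M+1)\sqrt N.$$
By theorem 2.4, some realization satisfies
$$\frac1N\sum_j\varphi(e(g,I_j))\ge q-\frac{2M+1}{3\theta\sqrt N}\qquad\text{for all }g\in G.$$
Take $N=\lceil((2M+1)/(\theta q))^2\rceil$, which obeys the stated bound. The right-hand side is then positive. We have found $N$ narrow interval functions with $\min_je(g,I_j)\le12\theta$ for every $g$.

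Now let $\Omega$ be arbitrary. A finite subclass $H\subset G$ generates a finite partition of $\Omega$. Applied to its atoms, the previous paragraph gives narrow $I_1^H,\dots,I_N^H$ for $H$, with $N$ independent of $H$. Fix an ultrafilter on the finite subclasses which contains $\{H:g\in H\}$ for every $g\in G$. For each interval $J\subset V$, let $p_{j,J}$ be the weak $L_2(\mu)$ limit of $\mathbf 1_{\{I_j^H=J\}}$ along this ultrafilter.

For almost every $\omega$, the numbers $(p_{j,J}(\omega))_J$ form a probability vector, and
$$\int\sum_{|J|>(2k+1)r}p_{j,J}\,d\mu\le\frac1{b_k}.\tag{3.6}$$
For each $g\in G$, one of the finitely many indices $j$ satisfies $e(g,I_j^H)\le12\theta$ for a set of $H$ belonging to the ultrafilter. For that index,
$$\int\sum_{J\not\ni g(\omega)}p_{j,J}(\omega)\,d\mu(\omega)\le12\theta.\tag{3.7}$$

Let $I_j(\omega)$ be the smallest interval containing every $t$ with $\sum_{J\ni t}p_{j,J}(\omega)\ge2/3$. If there is no such $t$, let $I_j(\omega)=\{0\}$.

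Where $g(\omega)\notin I_j(\omega)$, the integrand in (3.7) exceeds $1/3$. Thus $e(g,I_j)\le36\theta$. Where $|I_j(\omega)|>(2k+1)r$, the intervals containing both endpoints of $I_j(\omega)$ have total weight at least $1/3$, so the integrand in (3.6) is at least $1/3$. The set of these points has measure at most $3/b_k=\exp(-\alpha^{k+1})$. ∎

We can now prove the main result.

**Theorem 3.4** *There is an absolute constant $C$ with the following property. Let $F\subset B(L_\infty(\Omega))$ satisfy $\mathrm{fat}_\gamma(F)\le d$, where $0<\gamma\le1$ and $d\ge1$. Let $\mu$ be any probability measure, $\alpha\ge2$ and $0<\delta\le e^{-\alpha}$. Then $F$ is $\delta$-covered by $N$ brackets, where*
$$\log N\le Cd\Big(\log\frac2\gamma+\alpha\log\frac1\delta\Big),\tag{3.8}$$
*and each of these brackets satisfies*
$$\mu\big\{u-l>(2k+1)(1+e^{-\alpha})\gamma\big\}\le\exp(-\alpha^{k+1}),\qquad k=0,1,2,\dots\tag{3.9}$$

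**Proof:** By theorem 2.3, $F$ is covered by at most $(2/\gamma)^{Cd}$ closed $L_1(\mu)$ balls of radius $\gamma/c_1$. If $\gamma\ge c_1$, the ball centered at 0 suffices. Let $F_0$ be the part of $F$ in one of these balls, and let $f_0$ be its center. Set
$$s=\lceil e^\alpha\rceil,\qquad r=s+1,\qquad R=r/c_1,\qquad L=\log(37/\delta).$$
Then $\alpha\le L\le3\log(1/\delta)$, $\log R\le C\alpha$ and $\delta=37\theta$.

For $f\in F_0$ put $\tilde f=\lfloor s(f-f_0)/\gamma\rfloor$, and let $g_f$ be its truncation to $[-M,M]$. We have $\|\tilde f\|_{L_1(\mu)}\le R$. Consequently $\|g_f\|_{L_1(\mu)}\le R$ and $\mu\{g_f\ne\tilde f\}\le\theta$.

The class $G=\{g_f:f\in F_0\}$ satisfies $\mathrm{fat}_r(G)\le d$. To see this, note that on an $r$-shattered set the two alternatives can be written as $g_f\le t$ and $g_f\ge t+r$, with integers $t=t(\omega)\in[-M,M-r]$. They imply the same inequalities for $\tilde f$. Hence they imply, respectively,
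$$f<f_0+(t+1)\gamma/s\qquad\text{and}\qquad f\ge f_0+(t+r)\gamma/s.$$
These two levels differ by $\gamma$, so the set is $\gamma$-shattered by $F$.

Apply lemma 3.3 to $G$, and associate with each $I_j$ the bracket
$$l=f_0+\frac\gamma s\min I_j,\qquad u=f_0+\frac\gamma s(1+\max I_j).$$
Its width is $\gamma|I_j|/s$, and $r/s\le1+e^{-\alpha}$, which proves (3.9). If $e(g_f,I_j)\le36\theta$, then $f$ leaves this bracket on a set of measure at most $37\theta=\delta$. Each ball requires at most $\exp(Cd\alpha\log(1/\delta))$ brackets, and (3.8) follows. ∎

The sets in (3.9) depend on the bracket alone. Only a set of measure $\delta$ depends on the individual function.

### 3.1 Dimension free $L_p$ estimates

In the remainder of section 3, $F$, $\gamma$ and $d$ are as in theorem 3.4.

**Corollary 3.5** *Let $1\le p<\infty$ and $0<\kappa\le1$. For every probability measure $\mu$ and every $0<\delta<1$,*
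$$\log N_{[\,]}\big((1+\kappa)\gamma,\delta,F,L_p(\mu)\big)\le C(p,\kappa)\,d\log\frac2{\gamma\delta}.$$
*In particular, $\log D((1+2\kappa)\gamma,F,L_p(\mu))\le C(p,\kappa)\,d\log(2/\gamma)$.*

**Proof:** Take $\alpha=p\log3+\log(8/\kappa)$. Since $2k+3\le3^{k+1}$ and $\alpha^{k+1}\ge(k+1)\alpha$,
$$\sum_{k\ge0}(2k+3)^p\exp(-\alpha^{k+1})\le\sum_{k\ge0}(\kappa/8)^{k+1}\le\kappa/7.$$
Any bracket satisfying (3.9), even with the right-hand side doubled, therefore satisfies
$$\|u-l\|_{L_p(\mu)}\le(1+e^{-\alpha})(1+2\kappa/7)^{1/p}\gamma\le(1+\kappa)\gamma.\tag{3.10}$$
Theorem 3.4, with $\min\{\delta,e^{-\alpha}\}$ in place of $\delta$, gives the first claim.

Two functions assigned to the same bracket are at distance at most $(1+\kappa)\gamma+2(2\delta)^{1/p}$. The choice $2\delta=(\kappa\gamma/2)^p$ gives the second claim. ∎

The second claim with $\gamma=\varepsilon/4$ contains (1.1).

### 3.2 Estimates on a finite set

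Suppose that $\Omega$ has $n\ge d$ points. Fix $\lceil2/\gamma\rceil$ intervals of length $\gamma$ which cover $[-1,1]$. A *repair* of a bracket consists of choosing $d$ points and replacing the bracket at each of them by one of these intervals. A bracket has at most $(3en/d\gamma)^d$ repairs, and a repair does not enlarge any of the sets in (3.9).

**Corollary 3.6** *Let $|\Omega|=n\ge d$, $1\le p<\infty$ and $0<\kappa\le1$. For every probability measure $\mu$ on $\Omega$,*
$$\log N_{[\,]}\big((1+\kappa)\gamma,0,F,L_p(\mu)\big)\le C(p,\kappa)\,d\log\frac{2n}{d\gamma}.$$
*The brackets can be chosen so that each $f\in F$ lies in one of them at every point of $\Omega$.*

**Proof:** Apply theorem 3.4 to the measure $(\mu+\mu_n)/2$, with $\alpha$ as in corollary 3.5 and $\delta=\min\{d/(2n),e^{-\alpha}\}$. Each $f$ leaves its bracket at no more than $d$ points, so some repair of that bracket contains $f$ everywhere. With respect to $\mu$, every repair satisfies (3.9) with the right-hand side doubled. Thus (3.10) applies, and counting the repairs completes the proof. ∎

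Letting $\alpha$ grow with $n$ recovers (1.2), with explicit scales and with no extra factor multiplying $\log(2/\gamma)$.

**Corollary 3.7** *Let $|\Omega|=n\ge d$ and $\Lambda=\log(en/d)$. For every integer $k\ge0$, the class $F$ is covered by $N$ sets of $L_\infty$ diameter at most $\frac87(2k+1)\gamma$, where*
$$\log N\le Cd\Big(\log\frac2\gamma+\Lambda^{1+\frac1{k+1}}\Big).$$

**Proof:** Apply theorem 3.4 to $\mu_n$, with $\alpha=\max\{2,\Lambda^{1/(k+1)}\}$ and $\delta=\min\{d/n,e^{-\alpha}\}$. Each function leaves its bracket at no more than $d$ points. Since $1+e^{-2}<8/7$, the width exceeds $\frac87(2k+1)\gamma$ at no more than $ne^{-\Lambda}\le d$ points. Two successive repairs remove both sets. Finally, $\alpha\log(1/\delta)\le\alpha(\alpha+\Lambda)\le C\Lambda^{1+1/(k+1)}$. ∎

## 4 Lower Estimates

We first show that the dependence of (3.8) on all four parameters is correct.

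**Theorem 4.1** *There are absolute constants $c,\delta_0>0$ with the following property. Fix an integer $d\ge1$, $0<\gamma\le1$, $\alpha\ge2$ and $0<\delta\le\min\{\delta_0,e^{-\alpha}\}$. Suppose that, on every finite set with the uniform measure, every class bounded by 1 with $\mathrm{fat}_\gamma\le d$ is $\delta$-covered by $N$ brackets satisfying (3.9) for $k=0$. Then*
$$\log N\ge cd\Big(\log\frac2\gamma+\alpha\log\frac1\delta\Big).$$

**Proof:** Let $H$ be the partial class of theorem 2.5 for $\varepsilon=3\delta$, and put $F=(2\gamma/3)H$. The only pair of its values differing by at least $\gamma$ is $\pm2\gamma/3$. Hence $\mathrm{fat}_\gamma(F)=d$.

At a point where a bracket has width at most $(1+e^{-\alpha})\gamma<4\gamma/3$, it misses one of these two values. Label the point with the sign of the other value. The unlabelled points form at most an $e^{-\alpha}$ fraction of the domain, and they depend only on the bracket. Repeat the construction on the unlabelled points, with their uniform measure.

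After $j=\lceil\alpha^{-1}\log(1/\delta)\rceil$ rounds, at most a $\delta$ fraction remains, and we label it arbitrarily. This produces at most $N^j$ sign vectors. For each $h\in H$, one of them contradicts $h$ on at most a fraction
$$\delta(1+e^{-\alpha}+e^{-2\alpha}+\cdots)+\delta\le3\delta$$
of the domain. Theorem 2.5 gives $j\log N\ge cd\log^2(1/(3\delta))$. Since $j\le2\alpha^{-1}\log(1/\delta)$, we obtain, for small enough $\delta_0$,
$$\log N\ge cd\alpha\log(1/\delta).\tag{4.1}$$

Next take $F=[-1,1]^d$ on $d$ points. A function assigned to a given bracket lies in a prescribed interval of length at most $2\gamma$ at no fewer than $(1-2e^{-2})d\ge0.7d$ points. Such functions occupy at most a fraction $2^d\gamma^{0.7d}$ of the volume of $F$. Thus $\log N\ge0.7d\log(1/\gamma)-d\log2$. A suitable convex combination of this inequality and (4.1) proves the theorem. ∎

The factors $\log(1/\delta)$ and $\log(n/d)$ in corollaries 3.5 and 3.6 are needed even for classes of sets, so no change of scale can remove them. The use of finite geometries for obstructions of this kind goes back to [5].

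**Theorem 4.2** *For every integer $d\ge1$ and every sufficiently large prime $q$, there is a $\{0,1\}$-valued class $F$ of VC dimension at most $2d$, on $n=dq^2$ points, such that*
$$\log N_{[\,]}\big(1/8,\,1/(32q),\,F,\,L_1(\mu_n)\big)\ge cd\log q.$$

**Proof:** Let $\Omega$ consist of $d$ copies of the plane $\mathbb F_q^2$. A member of $F$ is the indicator of a union of nonvertical lines, one in each copy. Lines shatter no three points, so the VC dimension is at most $2d$.

Put $\delta=1/(32q)$. Consider a bracket of $L_1$ width at most $1/8$ which $\delta$-covers some $f\in F$, and let $U=\{u\ge1\}$. We have $\mu_n\{l>0\}\le1/q+\delta$, so
$$\mu_n(U)\le\tfrac18+\tfrac1q+\delta\le\tfrac14 .$$
Thus $U$ has density at most $1/2$ in at least $d/2$ copies, which we call sparse.

Any function $\delta$-covered by this bracket has at most $dq/32$ points of its lines outside $U$. At most $d/8$ of its lines therefore have more than $q/4$ points outside $U$. So in at least $3d/8$ sparse copies its line has at least $3q/4$ points in $U$.

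The $q$ points of a random nonvertical line are pairwise independent, and each is uniform in its column. In a sparse copy, the number of them in $U$ has mean at most $q/2$ and variance at most $q/4$. By Chebyshev's inequality, it reaches $3q/4$ with probability at most $4/q$. The bracket therefore $\delta$-covers at most a fraction $2^d(4/q)^{3d/8}$ of $F$, and the claim follows. ∎

**Remark 4.3** The factor $1+\kappa$ in corollary 3.5 cannot be replaced by a constant $a<1$. Choose $\gamma'<\gamma$ and $\tau>0$ with $a\gamma=(1-\tau)\gamma'$. The class $\{0,\gamma'\}^n$ has $\mathrm{fat}_\gamma=0$. A bracket of $L_1(\mu_n)$ width at most $a\gamma$ misses one of the two values at no fewer than $\tau n$ points. By Hoeffding's inequality, it $(\tau/4)$-covers at most a fraction $e^{-\tau n/8}$ of the class.

## 5 Complexity Estimates

Brackets reduce a uniform deviation to the deviations of finitely many fixed functions. No symmetrization of the sample is involved, so the sample need not be independent.

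**Corollary 5.1** *Let $F$, $\gamma$ and $d$ be as in theorem 3.4, with $|\Omega|=n\ge d$, and let $0<\kappa\le1$. Let $\mu$ be a probability measure on $\Omega$. Suppose that $\nu$ is a random probability measure such that, for some $m>0$,*
$$\Pr\{|\mathbb E_\nu h-\mathbb E_\mu h|>t\}\le2e^{-mt^2}$$
*for every fixed $h\in B(L_\infty(\Omega))$ and $t>0$. Then, for $0<\beta<1$, with probability at least $1-\beta$,*
$$\sup_{f\in F}|\mathbb E_\nu f-\mathbb E_\mu f|\le(1+\kappa)\gamma+\sqrt{\frac{C(\kappa)\,d\log(2n/d\gamma)+\log(1/\beta)}m}.$$

**Proof:** Take the $N$ brackets of corollary 3.6 for $p=1$, and truncate their endpoints to $[-1,1]$. With probability at least $1-4Ne^{-mt^2}$, every endpoint has deviation at most $t$. On this event, $l\le f\le u$ implies
$$\mathbb E_\nu f-\mathbb E_\mu f\le\mathbb E_\nu u-\mathbb E_\mu l\le t+(1+\kappa)\gamma,$$
and the opposite difference is bounded in the same way. Choose $t$ so that $4Ne^{-mt^2}=\beta$. ∎

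## 6 Conclusions

For a uniformly bounded class and a fixed finite $p$, the optimal count in the Covering Theorem is already enough to confine each piece to a bracket. Reducing the measure on which a function may escape to $\delta$ costs an additional $O(d\log(1/\delta))$ in entropy and no loss of scale. Theorem 4.2 shows that this cost is necessary.

Theorems 3.4 and 4.1 also determine the cost of making the width uniform at the critical scale. For small $\delta$, limiting the set where the width exceeds $(1+e^{-\alpha})\gamma$ to measure $e^{-\alpha}\ge\delta$ multiplies the term $d\log(1/\delta)$ by a factor of order $\alpha$. The single logarithm for $L_p$ brackets and the squared logarithm for $L_\infty$ covers are the two ends of this range. Our lower bound uses only the case $k=0$ of (3.9), and we make no claim that the tails for $k\ge1$ are best possible.
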